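# Nonparametric Frontier Estimation with Many Outliers: An Isotonic Quantile-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The free disposal hull (FDH) estimator of a production frontier with $p$ inputs has a Weibull limit, but one outlier can destroy it. The conditional quantile estimator of Aragon, Daouia and Thomas-Agnan (2005) has the same limit when its order satisfies $n^{(p+2)/(p+1)}(1-\alpha_n)\to0$, a condition under which it eventually trims nothing. We study the isotonic regression quantile, which agrees with their estimator under that condition. At an interior point where the frontier is smooth with positive slopes and the density has a jump, we prove that it has this Weibull limit on clean data if and only if $n^{1/(p+1)}(1-\alpha_n)\to0$. For a suitable order, the limit survives arbitrary errors in the outputs of $o(n^{p/(p+1)})$ randomly selected firms, and no estimator tolerates a larger order of errors. If an adversary alters that many records, the estimator still equals the FDH of the clean sample on such a regular region, outside a set of inputs of vanishing measure. We also treat densities that behave like a power of the distance to the frontier, find the minimax rate under random errors, and give a data-driven choice of the order.

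*Key words:* conditional quantile, production frontier, isotonic regression, Weibull limit, contamination.

## 1 Introduction

A production frontier gives the largest output that a firm can obtain from given inputs. Its estimation rests on the best performing firms, and these are hard to tell apart from recording errors. We ask how many errors a sample may contain before the classical inference on the frontier becomes impossible.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$, where $X$ collects the inputs and $Y$ is the output. Inequalities between vectors are componentwise. Following Cazals, Florens and Simar (2002), write $F(\cdot/x)$ for the distribution function of $Y$ given $X\le x$. The production function $\varphi(x)$ is its upper endpoint. The FDH estimator of Deprins, Simar and Tulkens (1984) is
$$\widehat\varphi_n(x)=\max\{Y_i:\ X_i\le x\},\qquad \max\emptyset=0 .$$
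When the density jumps at a smooth, increasing frontier, Park, Simar and Weiner (2000) showed that $n^{1/(p+1)}(\varphi(x)-\widehat\varphi_n(x))$ has a Weibull limit.

To gain robustness, Aragon, Daouia and Thomas-Agnan (2005) introduced the empirical $\alpha$-quantile $\widehat q_{\alpha,n}(x)$ of the outputs of the firms with $X_i\le x$. Their Theorem 4.3 gives $\widehat q_{\alpha_n,n}(x)$ the Weibull limit of the FDH provided that
$$n^{(p+2)/(p+1)}(1-\alpha_n)\longrightarrow0. \tag{1}$$
However, (1) forces $n(1-\alpha_n)<1$ for large $n$. The estimator is then the FDH itself, and it resists no outlier.

Later work has shown what trimming costs. Daouia, Florens and Simar (2010) extended the theorem to the whole domain of attraction, under a condition that again implies $n(1-\alpha_n)\to0$. They also proved that discarding a fixed number of top outputs changes the limit law, and that discarding a growing number gives Gaussian limits after a bias correction. Daouia, Florens and Simar (2012) obtained Gaussian limits from order-$m$ frontiers, and Liu, Yang and Zhang (2022) combined several extreme quantiles. Daouia and Ruiz-Gazen (2006) and Daouia and Gijbels (2011) studied influence functions and breakdown values of partial frontiers. We know of no earlier result in which the limit law of the FDH survives a growing number of outliers.

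Such a result needs a different estimator. Under the regularity conditions of Section 2, we show that no procedure using only the outputs of the firms with $X_i\le x$ keeps even the FDH rate, uniformly over the model, once the number of outliers diverges. Firms that use more than $x$ must be consulted. They reveal an outlier by failing to match its output.

We therefore use the isotonic regression quantile $\widetilde q_{\alpha,n}$, a max–min of empirical quantiles. This estimator is classical (Robertson and Wright, 1973; Casady and Cryer, 1976). Dai, Kuosmanen and Zhou (2022) proposed it as a competitor of $\widehat q_{\alpha,n}$ and compared the two by simulation at fixed orders. For a single regressor, Mösching and Dümbgen (2020) gave rates of convergence, and Álvarez and Yohai (2012) studied the robustness of isotonic M-estimators. Orders tending to one were treated by Chernozhukov (2005) for linear quantile regression. Our contribution is a theory of $\widetilde q_{\alpha,n}$ at orders tending to one, for any number of inputs and with outliers.

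In the setting of Park et al. (2000), our main theorem replaces (1) by
$$n^{1/(p+1)}(1-\alpha_n)\longrightarrow0. \tag{2}$$
This gains a factor $n$, and (2) is also necessary. Under (1) the two quantile estimators eventually coincide, so the theorem of Aragon et al. is a special case. The extra room buys robustness. With probability tending to one, $\widetilde q_{\alpha_n,n}(x)$ equals the FDH of the unobserved clean sample, even when $o(n(1-\alpha_n))$ randomly selected firms report arbitrary outputs. Any $o(n^{p/(p+1)})$ errors can be absorbed in this way, and that order is the best possible for any estimator.

Section 2 describes the model and the errors, and Section 3 the estimator. The main results are in Section 4. Section 5 contains an example and the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 A Production Model with Outliers

Throughout, $\varphi$ is nondecreasing and $D=\varphi(X)-Y\ge0$ almost surely. We fix an input level $x$, write $|\cdot|$ for the maximum norm, and put $B(r)=\{u:|u-x|\le r\}$. Our assumptions concern only a neighborhood of $x$.

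**Assumption (A).** There are $\gamma>0$, $\kappa\ge1$ and $0<r_0\le\min(1,\varphi(x))$ such that:

- (A1) on $B(r_0)$, $X$ has a density lying between $1/\kappa$ and $\kappa$;
- (A2) $|v-u|/\kappa\le\varphi(v)-\varphi(u)\le\kappa|v-u|$ for all $u\le v$ in $B(r_0)$;
- (A3) $t^\gamma/\kappa\le P(D<t\mid X=u)\le\kappa t^\gamma$ for almost all $u\in B(r_0)$ and all $0<t\le r_0$.

We set $\rho=p+\gamma$. Limit laws require one further condition.

**Assumption (B).** For some $\ell_x>0$, $P(X\le x,\ Y>\varphi(x)-t)\sim\ell_xt^\rho$ as $t\downarrow0$.

We write Weibull$(\ell,\rho)$ for the law with survival function $\exp(-\ell z^\rho)$, $z\ge0$.

The standard case is the following. The pair $(X,Y)$ has a bounded density $f$, whose restriction to the region under the frontier is continuous and positive at $(x,\varphi(x))$. Moreover $\varphi(x)>0$, and $\varphi$ is continuously differentiable near $x$ with positive partial derivatives. Then (A) and (B) hold with
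$$\gamma=1,\qquad\rho=p+1,\qquad \ell_x=\frac{f(x,\varphi(x))}{(p+1)!\,\prod_j\partial_j\varphi(x)} .$$
We read the hypotheses of Aragon et al. in this way. They do not state that the slopes are positive, but without this their limit is degenerate.

The statistician sees a recorded sample $(X_i^*,Y_i^*)\in\mathbb R_+^p\times\mathbb R_+$, which differs from the clean sample for $i$ in a random set $I$. **The symbol $\widehat\varphi_n$ always denotes the FDH of the clean sample.** We measure the concentration of the errors around $x$ by
$$M_n(x)=\sup_{r>0}\frac{O(B(r))}{n\min(r,1)^p},\qquad O(A)=\sum_{i\in I}\big[1(X_i\in A)+1(X_i^*\in A)\big].$$
The recorded outputs play no role in $M_n(x)$ beyond determining $I$. Note that $2\,\#I\le nM_n(x)$.

Two mechanisms are of special interest.

- *Random errors of rate $\varepsilon$* (after Huber, 1964). Each firm is flagged with probability $\varepsilon$, independently of the other flags and of the clean sample. Inputs are recorded correctly. The outputs recorded for flagged firms are arbitrary and may depend on all the data.
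- *Adversarial errors of size $m$.* After the sample has been seen, at most $m$ records are replaced by arbitrary inputs and outputs.

**Proposition 2.1.** *Let $s>0$.*

1. *Under (A1) and random errors of rate $\varepsilon$, $P(M_n(x)>s)\le C\varepsilon/s$, where $C$ depends only on $(p,\kappa,r_0)$.*
2. *Under adversarial errors of size $m$, every bounded Borel set $S\subset\mathbb R^p$ satisfies $\mathrm{Leb}\{x\in S:M_n(x)>s\}\le C_S\,m/(ns)$, where $C_S$ depends only on $p$ and $S$.*

## 3 Nonparametric Estimation

Let $\alpha\in(0,1)$ and $\delta=1-\alpha$. For $A\subset\mathbb R^p$ and $y\ge0$, put
$$H_y(A)=\sum_{i=1}^n1(X_i^*\in A)\,[1(Y_i^*>y)-\delta],\qquad Q_\alpha(A)=\inf\{y\ge0:H_y(A)\le0\}.$$
Thus $Q_\alpha(A)$ is the empirical $\alpha$-quantile of the recorded outputs of the firms with recorded inputs in $A$. The estimator of Aragon et al. is $\widehat q_{\alpha,n}(x)=Q_\alpha(\{u\le x\})$.

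A set $U\subset\mathbb R^p$ is an *upper set* if $u\in U$ and $v\ge u$ imply $v\in U$. A *lower set* is the complement of an upper set. The isotonic regression quantile is
$$\widetilde q_{\alpha,n}(x)=\max_{U\ni x}\ \min_{L\ni x}\ Q_\alpha(U\cap L), \tag{3}$$
where $U$ ranges over upper sets and $L$ over lower sets. The following facts belong to the general theory of isotonic regression (Robertson and Wright, 1980; Jordan, Mühlemann and Ziegel, 2020). We include a short proof.

**Proposition 3.1.**

1. *For $y\ge0$, the set $U_y=\{u:\widetilde q_{\alpha,n}(u)>y\}$ is a closed upper set, and*
$$H_y(U_y\cap L)>0\quad\text{for every lower set $L$ that meets }U_y, \tag{4}$$
$$H_y(U\setminus U_y)\le0\quad\text{for every upper set }U. \tag{5}$$
2. *The function $\widetilde q_{\alpha,n}$ minimizes $\sum_i[(Y_i^*-g(X_i^*))_++\delta g(X_i^*)]$ among nondecreasing functions $g\ge0$.*
3. *The value $\widetilde q_{\alpha,n}(x)$ is nondecreasing in $\alpha$ and does not exceed the FDH of the recorded sample. If $n\delta<1$, it equals both that FDH and $\widehat q_{\alpha,n}(x)$.*

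By part 2, the estimator can be computed by linear programming. The criterion also suggests where (2) comes from. Lowering the fit below an efficient firm costs one unit, and gains $\delta$ for each firm at which the fit is lowered. In the standard case, an efficient firm determines the FDH at about $n^{1/(p+1)}$ other firms, so it stays on the fitted frontier when (2) holds. An outlier far above the frontier would lift the fit at many more firms, and is discarded.

## 4 Asymptotic Properties

We begin with two finite-sample inequalities. They hold for any error mechanism.

**Theorem 4.1.** *Under (A), there are positive constants $c_0,c,C$, depending only on $(p,\gamma,\kappa,r_0)$, such that for all $n$ and all $\alpha=1-\delta\in(0,1)$,*
$$P\big(\widetilde q_{\alpha,n}(x)\ne\widehat\varphi_n(x)\big)\le C\exp\big\{-c\,(n^{\gamma/\rho}\delta)^{-\rho/p}\big\}+P\big(M_n(x)>c_0\delta\big). \tag{6}$$
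*Moreover, for $C\delta^{1/\gamma}\le t\le c$,*
$$P\big(\widetilde q_{\alpha,n}(x)\notin[\varphi(x)-t,\varphi(x)]\big)\le Ce^{-cnt^\rho}+Ce^{-c/\delta}+P\big(M_n(x)>c_0\delta\big). \tag{7}$$

The next theorem is our main result. For $\gamma=1$, its condition on $\alpha_n$ is (2).

**Theorem 4.2.** *Assume (A) and (B), and let $\alpha_n\in(0,1)$.*

1. *If $n^{\gamma/\rho}(1-\alpha_n)\to0$ and $M_n(x)=o_P(1-\alpha_n)$, then $P(\widetilde q_{\alpha_n,n}(x)=\widehat\varphi_n(x))\to1$ and*
$$n^{1/\rho}\big(\varphi(x)-\widetilde q_{\alpha_n,n}(x)\big)\xrightarrow{\mathcal L}\mathrm{Weibull}(\ell_x,\rho). \tag{8}$$
2. *In the absence of errors, (8) holds if and only if $n^{\gamma/\rho}(1-\alpha_n)\to0$.*

Proposition 2.1 turns the condition on $M_n(x)$ into a count of outliers.

**Corollary 4.3.** *Let $n^{\gamma/\rho}(1-\alpha_n)\to0$.*

1. *Under (A), (B) and random errors of rate $\varepsilon_n=o(1-\alpha_n)$, the limit (8) holds.*
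2. *Suppose that (A) holds with common constants at every point of a bounded Borel set $S$. Under adversarial errors of size $m_n=o(n(1-\alpha_n))$,*
$$E\,\mathrm{Leb}\{x\in S:\widetilde q_{\alpha_n,n}(x)\ne\widehat\varphi_n(x)\}\longrightarrow0 .$$

Suitable orders exist whenever $n\varepsilon_n$, or $m_n$, is $o(n^{p/\rho})$. In part 2 an exceptional set is natural, since the adversary may erase the firm that determines $\widehat\varphi_n$ at a chosen point.

The order can be selected without knowing $\gamma$ or the number of errors. One raises $\alpha$ until the estimate stays constant for a long time. Let $J_n\to\infty$ be positive integers, and define
$$v_j=\widetilde q_{1-2^{-j},n}(x),\qquad\widehat\jmath=\min\{j\ge1:v_j=v_{j+J_n}\}.$$
The minimum exists because $v_j$ is constant for $2^j>n$. Searching for a stable stretch is a familiar device in extreme value statistics, used for frontiers by Daouia et al. (2010). Here the stretch is exactly flat.

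**Theorem 4.4.** *Assume (A) and $M_n(x)=o_P(2^{-J_n}n^{-\gamma/\rho})$. Then $P(v_{\widehat\jmath}=\widehat\varphi_n(x))\to1$. If (B) also holds, $v_{\widehat\jmath}$ has the limit (8).*

The rule thus tolerates random errors with $n\varepsilon_n=o(2^{-J_n}n^{p/\rho})$, and $J_n$ may grow arbitrarily slowly.

When $\rho$ is known, as in the standard case, (8) gives a confidence interval that needs no estimate of the density or of the slopes. Let $d_n=\lceil n^{p/\rho}\rceil$. Let $Z_n$ be the $d_n$-th largest recorded output among the firms with $X_i^*\le x$, or zero if there are fewer such firms.

**Corollary 4.5.** *Under the assumptions of Theorem 4.2(1), write $\widetilde q=\widetilde q_{\alpha_n,n}(x)$ and let $\eta\in(0,1)$. The interval*
$$\Big[\widetilde q,\ \ \widetilde q+\{\log(1/\eta)/d_n\}^{1/\rho}\,(\widetilde q-Z_n)\Big]$$
*covers $\varphi(x)$ with probability tending to $1-\eta$.*

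## 5 Illustrations and Lower Bounds

### 5.1 Example 1: a Cobb–Douglas frontier

Aragon et al. simulate $Y=X^{1/2}e^{-W}$, with $X$ uniform on $(0,1)$ and $W$ an independent exponential variable of mean $1/3$. At every $x\in(0,1)$, (A) and (B) hold with $\rho=2$ and $\ell_x=3$.

Their theorem gives the Weibull$(3,2)$ limit for $1-\alpha_n=o(n^{-3/2})$, on clean data. Theorem 4.2 gives it for $1-\alpha_n=o(n^{-1/2})$. With $1-\alpha_n=n^{-1/2}/\log n$, the limit is unaffected by $o(\sqrt n/\log n)$ random errors of any magnitude.

### 5.2 Example 2: the number of outliers is optimal

Let $X$ be uniform on $[0,1]^p$ and let $x$ be an interior point. Under $P_\theta$, $\theta\in\mathbb R$, let $Y$ given $X$ be uniform on $[0,\varphi_\theta(X)]$, where
$$\varphi_\theta(u)=e^\theta(1+u_1+\dots+u_p).$$
Each $P_\theta$ falls under the standard case, with a constant $\ell_x(\theta)$. Even in this one-parameter family, Corollary 4.3(1) cannot be improved.

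**Theorem 5.1.** *Let $T_n$ be any estimator such that, on clean data and for every $\theta$,*
$$n^{1/(p+1)}(\varphi_\theta(x)-T_n)\xrightarrow{\mathcal L}\mathrm{Weibull}(\ell_x(\theta),p+1).$$
*If $n\varepsilon_n$ is not $o(n^{p/(p+1)})$, there are a fixed $\theta$ and random errors of rate $\varepsilon_n$ under which $\limsup_nP(T_n>\varphi_\theta(x))>0$. In particular, the Weibull limit fails.*

### 5.3 Example 3: rates for larger contamination

Fix $\gamma>0$. Let $\mathcal P$ be the class of laws that satisfy (A) at $x=(\frac12,\dots,\frac12)$ with $r_0=\frac14$ and $\kappa=\max(2p,2^\gamma)$.

**Theorem 5.2.** *There is $c=c(p,\gamma)>0$ such that, for all $n$, all $\varepsilon\in(0,1)$ and every estimator $T_n$,*
$$\sup P\big(|T_n-\varphi(x)|\ge c\,(n^{-1/\rho}+\varepsilon^{1/\gamma})\big)\ge\tfrac14 .$$
*The supremum is over $\mathcal P$ and over random errors of rate $\varepsilon$. If $T_n$ depends only on the list of recorded outputs of the firms with $X_i\le x$, the same bound holds with $\varepsilon^{1/\rho}$ in place of $\varepsilon^{1/\gamma}$.*

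The first bound is attained. Given $\eta>0$, apply (7) with $\delta=K_1\varepsilon$ and $t=K_2(n^{-1/\rho}+\varepsilon^{1/\gamma})$, for large enough constants $K_1,K_2$ depending on $\eta$. By Proposition 2.1, the right-hand side is at most $\eta$ uniformly over $\mathcal P$, once $n$ is large and $\varepsilon$ is small. Hence $n^{-1/\rho}+\varepsilon^{1/\gamma}$ is the minimax rate in probability.

The second bound covers the order-$\alpha$ and order-$m$ estimators, and every bias correction computed from the same outputs. Over $\mathcal P$, all of them lose the FDH rate as soon as $n\varepsilon\to\infty$. For $\gamma=1$, contamination costs them at least $\varepsilon^{1/(p+1)}$, while it costs the isotonic quantile only $\varepsilon$.

## 6 Conclusions

A quantile estimator of a frontier can be robust and still have exactly the limit law of the FDH. In the standard case, the max–min formula (3) widens the admissible range of $1-\alpha_n$ by a factor $n$. It raises the number of tolerated random errors from zero to the optimal order $o(n^{p/(p+1)})$.

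The results concern one output and interior points where the frontier increases in every input. For $\gamma\ne1$, optimality has been shown only for the rate, in the minimax sense. When $n^{\gamma/\rho}(1-\alpha_n)$ has a positive finite limit, (7) shows that on clean data the FDH rate persists, and Theorem 4.2 shows that its limit law does not. We have not identified the limit in this critical case, and we have not studied finite-sample performance numerically.

## APPENDIX: PROOFS

The letters $c,C$ denote positive constants that depend only on $(p,\gamma,\kappa,r_0)$ and may change from line to line. We write $\mathbf 1=(1,\dots,1)$, $h=n^{-1/\rho}$ and $D_i=\varphi(X_i)-Y_i$. By (A1),
$$P(X\in B(r))\le C\min(r,1)^p\quad\text{for all }r>0. \tag{9}$$

**Proof of Proposition 2.1.** 1. Daniels' inequality (Shorack and Wellner, 1986, Chapter 9) states that the empirical distribution function $G_j$ of $j$ independent uniform variables satisfies $P(\sup_{u>0}G_j(u)/u>v)\le1/v$. Condition on the set of flagged firms, of size $j$, and apply this to the distances $|X_i-x|$ through the quantile transformation. The count $O(B(r))$ is at most twice the number of flagged inputs in $B(r)$. By (9), the conditional probability of $M_n(x)>s$ is therefore at most $Cj/(ns)$. Now take expectations.

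2. The measure $O$ has mass at most $2m$. If $s<2m/n$, the bound holds with $C_S=2\,\mathrm{Leb}(S)$. Otherwise, radii $r>1$ cannot produce a ratio above $s$. We then use the Hardy–Littlewood inequality for a finite measure (Rudin, 1987, Theorem 7.4): the set of $x$ with $\sup_rO(B(r))/r^p>ns$ has Lebesgue measure at most $C_p\,O(\mathbb R^p)/(ns)$. ∎

**Proof of Proposition 3.1.** Among the upper sets that maximize $H_y$, take one containing the fewest recorded inputs. Replace it by the union $V$ of the orthants $\{u\ge X_i^*\}$ over the recorded inputs it contains. Then $V$ is closed and contains the same recorded inputs.

For an upper set $U$, we have $H_y(U\setminus V)=H_y(U\cup V)-H_y(V)\le0$. If a lower set $L$ meets $V$, it contains one of the recorded inputs in $V$. The upper set $V\setminus L$ is then not a maximizer, so $H_y(V\cap L)>0$.

Next, $Q_\alpha(A)>y$ if and only if $H_y(A)>0$. If $u\in V$, choosing $U=V$ in (3) gives $\widetilde q_{\alpha,n}(u)>y$. If $u\notin V$, choosing $L=V^c$ gives $\widetilde q_{\alpha,n}(u)\le y$. Hence $V=U_y$, which proves part 1.

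The criterion in part 2 equals $\sum_iY_i^*-\int_0^\infty H_y(\{g>y\})\,dy$, and $g=\widetilde q_{\alpha,n}$ maximizes the integrand for each $y$.

For part 3, $Q_\alpha$ is nondecreasing in $\alpha$, and the choice $L=\{u\le x\}$ gives the upper bound. If $n\delta<1$, then $Q_\alpha(A)$ is the largest recorded output over $A$, and $U=\mathbb R^p$ gives equality. ∎

Four lemmas prepare the proof of Theorem 4.1. Assume (A), and set
$$a=\frac1{8\kappa^2},\qquad b=9\kappa^2,\qquad t_0=\frac{r_0}{2\kappa b},\qquad y_t=\varphi(x)-\frac t{4\kappa}\quad(0<t\le t_0).$$
Note that $y_t\ge0$ and $\kappa a+a\le1/(4\kappa)$. Applying (A2) to $u$ and $u\vee v$ shows that $\varphi$ is $\kappa$-Lipschitz on $B(r_0)$. Hence
$$X_i\in B(bt)\ \text{ and }\ Y_i>y_t\quad\Longrightarrow\quad D_i<2\kappa bt. \tag{10}$$
Also, for $0<s\le r_0/\kappa$,
$$u\le x\ \text{ and }\ \varphi(u)>\varphi(x)-s\quad\Longrightarrow\quad|u-x|<\kappa s. \tag{11}$$
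Indeed, otherwise the segment from $u$ to $x$ contains a point $u'\ge u$ at distance $\kappa s$ from $x$, and $\varphi(u')\le\varphi(x)-s$ by (A2).

Call an *$r$-cube* any open cube of side $ar$, with edges parallel to the axes, contained in $B(2r)$. Given constants $k,K$ and $0<t\le t_0$, let $G_X(t)$ be the event that, for every $r\in[t,r_0/2]$:

- each $r$-cube contains at least $knr^p$ of the clean inputs $X_i$;
- $B(br)$ contains at most $Knr^p$ of them.

Let $G(t)$ be the event that $G_X(t)$ holds and that, in addition:

- for $r\in[t,r_0/2]$, each $r$-cube contains at least $knr^\rho$ clean inputs with $D_i<ar$;
- for $r\in[t,t_0]$, $B(br)$ contains at most $Knr^\rho$ clean inputs with $D_i<2\kappa br$.

Both events increase with $t$.

**Lemma A.1.** *There are constants $k\in(0,1]$ and $K\ge\max\{b^p,(3/r_0)^p\}$ such that $P(G_X(t)^c)\le Ce^{-cnt^p}$ and $P(G(t)^c)\le Ce^{-cnt^\rho}$.*

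*Proof.* Let $s=2^jt\le r_0/2$ with $j\ge0$, and consider the radii $r\in[s,2s)$. Each $r$-cube contains an open cell of a fixed grid of mesh $as/2$, and this cell lies in $B(4s)\cap B(r_0)$. There are at most $(16/a)^p$ such cells. By (A1) and (A3), a firm has its input in a given cell with probability at least $cs^p$. It does so with $D_i<as$ with probability at least $cs^\rho$.

For the upper counts, $P(X\in B(2bs))\le Cs^p$ by (9). With $s'=\min(2s,t_0)$, we also have $P(X\in B(bs'),\ D<2\kappa bs')\le Cs^\rho$.

A binomial variable with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. One with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. For small $k$ and large $K$, the conditions defining $G_X(t)$ therefore fail at scale $s$ with probability at most $Ce^{-cns^p}$. Those defining $G(t)$ fail with probability at most $Ce^{-cns^\rho}$.

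Summing over $j$ gives the two bounds when $nt^p\ge1$ and $nt^\rho\ge1$ respectively. In the remaining cases they hold trivially for large $C$. ∎

The next lemma handles the arbitrary shape of $U_y$. It touches the set with a fixed barrier, as in proofs of the maximum principle for elliptic equations.

**Lemma A.2.** *Let $V$ be a closed upper set containing $x$. There is $z\in V$, with $r=|z-x|\le r_0/2$, such that $\varphi(z)\le\varphi(x)-r/(2\kappa)$ and*
$$V\cap\{w\le z+s\mathbf 1\}\subset B(r+4\kappa^2s)\quad\text{whenever } s\ge0\text{ and } r+4\kappa^2s<r_0/2 .$$
*For a closed lower set $V$ containing $x$, the same holds with $\varphi(z)\ge\varphi(x)+r/(2\kappa)$ and $V\cap\{w\ge z-s\mathbf 1\}$.*

*Proof.* Let $z$ minimize $\varphi(u)+|u-x|/(2\kappa)$ over $V\cap B(r_0/2)$. Comparison with $u=x$ gives the first claim.

Put $z'=z+s\mathbf 1$, and let $w\in V\cap B(r_0/2)$ satisfy $w\le z'$. By minimality and (A2),
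$$\varphi(z)-\frac{|w-z|}{2\kappa}\le\varphi(w)\le\varphi(z')-\frac{|z'-w|}{\kappa}\le\varphi(z)+\kappa s-\frac{|w-z|-s}{\kappa}.$$
Thus $|w-z|\le4\kappa^2s$, and $w\in B(r+4\kappa^2s)$.

Suppose that some $w\in V$ with $w\le z'$ lay outside $B(r_0/2)$. The segment from $w$ to $z'$ stays in $V$ and below $z'$. It contains a point at distance exactly $r_0/2$ from $x$, which contradicts what was just shown.

For lower sets, apply the result to $2x-V$ and the function $-\varphi(2x-\cdot)$, which also satisfies (A2). ∎

From now on, $c_0=k/(4K)$. Let $H_y^0$ be the analogue of $H_y$ for the clean sample. Every term of either sum has absolute value at most one, so
$$|H_y(A)-H^0_y(A)|\le O(A). \tag{12}$$
When $M_n(x)\le c_0\delta$, the choice of $K$ gives
$$O(A)\le\tfrac k4\,\delta nr^p\quad\text{if } A\subset B(br)\ \text{ or if }\ r\ge r_0/3. \tag{13}$$

**Lemma A.3.** *Let $M_n(x)\le c_0\delta$, $0<t\le t_0$ and $y\ge0$.*

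*(a) On $G_X(t)$, if $y\ge y_t$ and $x\in U_y$, then $A^-:=U_y\cap\{w\le x+t\mathbf 1\}\subset B(bt)$.*

*(b) On $G(t)$, if $\delta\le c_0t^\gamma$, $y\le\varphi(x)$ and $x\notin U_y$, then $A^+:=\{w\ge x-t\mathbf 1\}\setminus U_y\subset B(bt)$.*

*Proof.* (a) Take $z$ and $r$ from Lemma A.2 with $V=U_y$, and suppose that $r\ge t$. Let $A=U_y\cap\{w\le z+ar\mathbf 1\}$. We have
$$\varphi(z+ar\mathbf 1)\le\varphi(x)-\frac r{2\kappa}+\frac r{8\kappa}\le y_t\le y,$$
so no clean firm with input in $A$ has an output above $y$. The set $A$ contains the $r$-cube with corners $z$ and $z+ar\mathbf 1$. Hence $H_y^0(A)\le-k\delta nr^p$.

Either $r\ge r_0/3$, or Lemma A.2 with $s=ar$ gives $A\subset B(3r/2)$. In both cases (12) and (13) yield $H_y(A)<0$, contrary to (4).

Therefore $r<t$, and $z+2t\mathbf 1\ge x+t\mathbf 1$. Since $r+8\kappa^2t<bt\le r_0/2$, Lemma A.2 with $s=2t$ proves (a).

(b) Apply Lemma A.2 to the closure of $U_y^c$, and suppose that $r\ge t$. The set $A=\{w\ge z-ar\mathbf 1\}\setminus U_y$ contains the $r$-cube with corners $z-ar\mathbf 1$ and $z$. A clean firm with input in this cube and $D_i<ar$ satisfies
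$$Y_i>\varphi(z)-\kappa ar-ar\ge\varphi(x)+\frac r{4\kappa}>y .$$
There are at least $knr^\rho$ such firms.

As before, either $r\ge r_0/3$ or $A\subset B(3r/2)$. In both cases $A$ contains at most $Knr^p$ clean inputs, and (13) applies. Since $\delta\le c_0r^\gamma$,
$$H_y(A)\ge nr^p(kr^\gamma-2K\delta)>0,$$
contrary to (5). Hence $r<t$, and we conclude as in (a). ∎

**Lemma A.4.** *Let $M_n(x)\le c_0\delta$ and $0<t\le t_0$. Write $\widetilde q=\widetilde q_{\alpha,n}(x)$.*

*(i) On $G(t)$, if $\delta\le c_0t^\gamma$, then $\widetilde q>y_t$.*

*(ii) On $G(t)$, if $t^\gamma\le c_0\delta$, then $\widetilde q\le y_t$.*

*(iii) On $G_X(t)$, if $n\delta t^p\le c_0$, then $\widetilde q\le\max(\widehat\varphi_n(x),y_t)\le\varphi(x)$.*

*(iv) On $G(t)$, if $n\delta t^p\le c_0$ and $nt^\rho\ge1$, then $\widetilde q=\widehat\varphi_n(x)$.*

*Proof.* (i) On $G(t)$, the $t$-cube with corners $x-at\mathbf 1$ and $x$ contains the inputs of at least $knt^\rho$ clean firms with $Y_i>\varphi(x)-\kappa at-at\ge y_t$. In particular,
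$$\widehat\varphi_n(x)>y_t\quad\text{on }G(t). \tag{14}$$
If $x\notin U_{y_t}$, then $A^+$ contains this cube and lies in $B(bt)$. By (12) and (13), $H_{y_t}(A^+)\ge nt^p(kt^\gamma-2K\delta)>0$, contrary to (5).

(ii) If $x\in U_{y_t}$, then $A^-$ lies in $B(bt)$ and contains the $t$-cube with corners $x$ and $x+at\mathbf 1$. By (10), (12) and (13),
$$H_{y_t}(A^-)\le Knt^\rho-k\delta nt^p+\tfrac k4\delta nt^p<0,$$
contrary to (4).

(iii) By (13), $O(B(bt))<1$. So no altered firm has its clean or recorded input in $B(bt)$. Put $y=\max(\widehat\varphi_n(x),y_t)$ and suppose that $x\in U_y$. By Lemma A.3(a), $U_y\cap\{w\le x\}$ lies in $B(bt)$. By (4), it contains the recorded input of a firm whose recorded output exceeds $y$. That firm is unaltered, which contradicts $y\ge\widehat\varphi_n(x)$.

(iv) By (iii) and (14), $\widetilde q\le\widehat\varphi_n(x)$. Choose $j$ with $X_j\le x$ and $Y_j=\widehat\varphi_n(x)$. By (14) and (11), $|X_j-x|<t/4$.

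Suppose that $y:=\widetilde q<Y_j$. Then $x\notin U_y$ and $y\le\varphi(x)$. Also $\delta\le c_0/(nt^p)\le c_0t^\gamma$, so Lemma A.3(b) gives $A^+\subset B(bt)$. The set $A^+$ contains $X_j$, and $O(A^+)=0$. Hence
$$H_y(A^+)\ge1-\delta Knt^p\ge1-k/4>0,$$
contrary to (5). ∎

**Proof of Theorem 4.1.** We work on the event $M_n(x)\le c_0\delta$. If $n\delta<1$, then $2\,\#I\le nM_n(x)<1$. No record is altered, and Proposition 3.1 gives $\widetilde q_{\alpha,n}(x)=\widehat\varphi_n(x)\le\varphi(x)$.

If $n\delta\ge1$, put $t_*=c_1(n\delta)^{-1/p}$ with $c_1=\min(t_0,c_0^{1/p})$. Then $t_*\le t_0$, $n\delta t_*^p\le c_0$, and
$$nt_*^p=c_1^p/\delta,\qquad nt_*^\rho=c_1^\rho\,(n^{\gamma/\rho}\delta)^{-\rho/p}.$$
When $nt_*^\rho\ge1$, (6) follows from Lemmas A.1 and A.4(iv). When $nt_*^\rho<1$, it is trivial for large $C$.

For (7), Lemma A.4(iii) gives $\widetilde q_{\alpha,n}(x)\le\varphi(x)$ on $G_X(t_*)$. For any value of $n\delta$, Lemma A.4(i) gives $\widetilde q_{\alpha,n}(x)>\varphi(x)-t$ on $G(t)$ whenever $(\delta/c_0)^{1/\gamma}\le t\le t_0$. Lemma A.1 bounds the probabilities of the complements. ∎

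**Proof of Theorem 4.2.** By (B), for $z>0$,
$$P\big(\varphi(x)-\widehat\varphi_n(x)\ge zh\big)=\big[1-P(X\le x,\ Y>\varphi(x)-zh)\big]^n\longrightarrow e^{-\ell_xz^\rho}.$$
Together with (6), this proves part 1 and the sufficiency in part 2.

For necessity, assume that there are no errors and that $1-\alpha_n\ge\lambda h^\gamma$ along a subsequence, for some $\lambda>0$. Put $\delta=\lambda h^\gamma$, so that $\widetilde q_{\alpha_n,n}(x)\le\widetilde q_{1-\delta,n}(x)$. Fix $T\ge8\kappa$ with $k\lambda T^p>1$, and let $t=Th$. Define
$$R=\{(u,v):u\in B(bt),\ v>y_t\},\qquad R'=\{(u,v)\in R:u\le x,\ v>\varphi(x)-h\}.$$
By (10), (A1) and (A3), $P((X,Y)\in R)\le CT^\rho/n$. By (11) and (B), $P((X,Y)\in R')\sim\ell_x/n$.

Let $E_n$ be the event that exactly one firm falls in $R$, and that this firm falls in $R'$. Then
$$P(E_n)=nP((X,Y)\in R')\,[1-P((X,Y)\in R)]^{n-1}\ge\pi$$
for large $n$ and some $\pi>0$. Also $P(G_X(t))\to1$, because $nt^p=T^ph^{-\gamma}\to\infty$.

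On $E_n\cap G_X(t)$, suppose that $x\in U_{y_t}$ for the order $1-\delta$. By Lemma A.3(a), $A^-$ lies in $B(bt)$, and it contains a $t$-cube. Hence
$$H_{y_t}(A^-)\le1-k\delta nt^p=1-k\lambda T^p<0,$$
contrary to (4). On this event we therefore have $\widetilde q_{\alpha_n,n}(x)\le y_t\le\varphi(x)-2h$, while $\widehat\varphi_n(x)>\varphi(x)-h$.

Since $\widetilde q_{\alpha_n,n}(x)\le\widehat\varphi_n(x)$ always, along the subsequence
$$P\big(\varphi(x)-\widetilde q_{\alpha_n,n}(x)>h\big)\ge P\big(\varphi(x)-\widehat\varphi_n(x)>h\big)+\pi-o(1).$$
The right-hand side tends to $e^{-\ell_x}+\pi$, so (8) fails. ∎

**Proof of Corollary 4.3.** Part 1 follows from Proposition 2.1(1) and Theorem 4.2. For part 2, put $\delta_n=1-\alpha_n$ and integrate (6) over $x\in S$. By Fubini's theorem and Proposition 2.1(2), the expectation is at most
$$C\,\mathrm{Leb}(S)\exp\{-c(n^{\gamma/\rho}\delta_n)^{-\rho/p}\}+\frac{C_Sm_n}{c_0n\delta_n},$$
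which tends to zero. ∎

**Proof of Theorem 4.4.** Fix $T\ge1$ and let $t=Th$. Define the integer $j_n$ by
$$2^{-j_n}\le c_0T^{-p}h^\gamma<2^{1-j_n}.$$
Then $n2^{-j_n}t^p\le c_0$ and $nt^\rho\ge1$. We work on $G(t)\cap\{M_n(x)\le c_02^{-j_n-J_n}\}$, whose probability is at least $1-Ce^{-cT^\rho}-o(1)$. By Lemma A.4(iv), $v_j=\widehat\varphi_n(x)$ for $j_n\le j\le j_n+J_n$. In particular $\widehat\jmath\le j_n$.

Now let $1\le j<j_n-J_n$, and put $t'=c_22^{-j/\gamma}$ with $c_2=\min(t_0,c_0^{1/\gamma})$. Then $t'\le t_0$ and $t'^{\,\gamma}\le c_02^{-j}$. Because $J_n\to\infty$, for large $n$ and all such $j$ we also have
$$t'^{\,\gamma}\ge c_2^\gamma\,2^{J_n}c_0T^{-p}h^\gamma\ge t^\gamma,\qquad 2^{-j-J_n}\le c_0t'^{\,\gamma}.$$
So $G(t')$ holds, and parts (ii) and (i) of Lemma A.4 give $v_j\le y_{t'}<v_{j+J_n}$.

It follows that $j_n\le\widehat\jmath+J_n\le j_n+J_n$. Therefore $v_{\widehat\jmath}=v_{\widehat\jmath+J_n}=\widehat\varphi_n(x)$. Let $n\to\infty$ and then $T\to\infty$. ∎

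**Proof of Corollary 4.5.** We have $\#I\le nM_n(x)=o_P(d_n)$. Put $s_n=(d_n/(n\ell_x))^{1/\rho}$, which tends to zero, and fix $z>0$. By (B) and Chebyshev's inequality, the number of clean firms with $X_i\le x$ and $Y_i>\varphi(x)-zs_n$ is $d_nz^\rho(1+o_P(1))$. The recorded count differs from it by at most $\#I$. Hence $(\varphi(x)-Z_n)/s_n\to1$ in probability.

Since $\varphi(x)-\widetilde q=O_P(h)=o_P(s_n)$, the length of the interval is $\{\log(1/\eta)/(n\ell_x)\}^{1/\rho}(1+o_P(1))$. The result follows from (8). ∎

**Proof of Theorem 5.1.** We average over $\theta$, as Bahadur (1964) did for superefficiency. Along a subsequence, $\varepsilon_n\ge sh$ for some $s>0$. Under $P_\theta$, alter each output with probability $1-e^{-sh}\le\varepsilon_n$, replacing it by a uniform draw from $[\varphi_\theta(X_i),\varphi_{\theta+sh}(X_i)]$. These are random errors of rate $\varepsilon_n$, since a flagged output may be left unchanged. The recorded sample is exactly a clean sample from $P_{\theta+sh}$.

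By hypothesis, for every $\theta$,
$$g_n(\theta):=P_\theta\big(T_n>\varphi_\theta(x)-sh\big)\longrightarrow g(\theta):=1-e^{-\ell_x(\theta)s^{p+1}}>0 .$$
For $\theta\ge0$ we have $\varphi_{\theta+sh}(x)-\varphi_\theta(x)\ge sh$. The probability $\pi_n(\theta)$ that $T_n>\varphi_\theta(x)$ under the above errors is thus at least $g_n(\theta+sh)$.

By bounded convergence, $\int_0^1g_n(\theta+sh)\,d\theta\to\int_0^1g(\theta)\,d\theta>0$. Fatou's lemma applied to $1-\pi_n$ gives $\int_0^1\limsup_n\pi_n(\theta)\,d\theta>0$. So $\limsup_n\pi_n(\theta)>0$ for some $\theta$, whereas a Weibull limit would force $\pi_n(\theta)\to0$. ∎

**Proof of Theorem 5.2.** Let $X$ be uniform on $[0,1]^p$. Let $W$ be independent of $X$, with $P(W\le s)=s^\gamma$ on $[0,1]$. Put $\varphi_0(u)=1+\sum_ju_j$. For a continuously differentiable $\beta:\mathbb R^p\to[0,1]$ with $|\partial_j\beta|\le1/2$, define
$$Y^\beta=\varphi_0(X)+\beta(X)-W-\min(W,\beta(X))\ge0 .$$
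On $[0,1]^p$ the frontier is $\varphi_0+\beta$, and the distance to it lies between $W$ and $2W$. The law of $(X,Y^\beta)$ therefore belongs to $\mathcal P$. Moreover, $Y^\beta=Y^0$ unless $W<\beta(X)$.

We compare $\beta=0$ with an alternative satisfying $\beta(x)=t$. If the two laws of the data available to $T_n$ are within total variation distance $1/2$, then $|T_n-\varphi(x)|\ge t/2$ has probability at least $1/4$ under one of them.

*The term $n^{-1/\rho}$.* Take $\beta_t(u)=t\psi((u-x)/t)$, where $\psi(v)=\prod_j\cos^2(\pi v_j/8)$ on $[-4,4]^p$ and $\psi=0$ elsewhere. Then
$$P(Y^{\beta_t}\ne Y^0)\le8^pt^\rho .$$
With $t=(2\cdot8^pn)^{-1/\rho}$ and no output altered, the two samples are within distance $1/2$.

For the other terms we use a standard fact (see Chen, Gao and Ren, 2018). If two laws $\mu_0,\mu_1$ are at total variation distance $\tau\le\varepsilon$, then $\mu=(\mu_0\vee\mu_1)/(1+\tau)$ is a probability measure that dominates both $(1-\varepsilon)\mu_0$ and $(1-\varepsilon)\mu_1$. Hence $\mu=(1-\varepsilon)\mu_j+\varepsilon\nu_j$ for some laws $\nu_0,\nu_1$.

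*The term $\varepsilon^{1/\gamma}$.* Take $\beta\equiv t=\varepsilon^{1/\gamma}$. The variables $Y^0-\varphi_0(X)$ and $Y^\beta-\varphi_0(X)$ are independent of $X$, and their laws are within distance $\varepsilon$. In model $j$, record each flagged output as $\varphi_0(X_i)$ plus an independent draw from $\nu_j$. The two recorded samples then have the same law.

*The term $\varepsilon^{1/\rho}$.* Take $\beta_t$ with $t=(\varepsilon/16^p)^{1/\rho}$. Since $P(X\le x)=2^{-p}$, the laws of $Y^0$ and $Y^{\beta_t}$ given $X\le x$ are within distance $\varepsilon$. In model $j$, draw the flagged outputs independently from the corresponding $\nu_j$. The list of recorded outputs of the firms with $X_i\le x$ then has the same law in both models.

Both assertions follow, because the larger of two terms is at least half their sum. ∎
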